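\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Noise-Tolerant Learning of Multiclass Linear Classifiers\\ Is Hard under Unknown Covariance}
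\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adhikari and Zeng give a polynomial-time learner for $k$-class linear classifiers over logconcave mixtures whose error $\epsilon$ can be far below the nasty noise rate $\eta$. It needs a margin $\gamma\gtrsim\sigma\log(k/\epsilon)$, where $\sigma$ bounds the standard deviation of each component in every direction. We ask whether it is enough to bound the deviation in the directions that the target classifier uses. Statistically it is, with $\tilde O(k^2(d+k))$ samples. Computationally it is not. However small the deviation in those directions, a statistical query learner needs complexity $d^{\Omega(\log k/\log\log k)}$ to get error below $\Omega(\eta e^{-12\gamma/\sigma})$. This holds for improper learners, at every inverse-polynomial noise rate $\eta\le 1/k$, and against an adversary that only erases samples. Hence the margin requirement cannot be lowered by more than a constant factor, even on statistically easy instances. Moreover, one unknown linear change of coordinates raises the error of efficient learners back to $\Omega(\eta)$. We also give a reduction from sparse learning with errors that applies to arbitrary algorithms.
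\end{abstract}

\section{Introduction}

A learner whose data is corrupted at rate $\eta$ must usually accept error of order $\eta$. Talwar~\cite{Tal20} and Shen~\cite{She25} showed that halfspaces escape this limit when the data has a margin and comes from a mixture of concentrated components. Adhikari and Zeng~\cite{AZ26} extend the guarantee to multiclass linear classifiers $x\mapsto\arg\max_{y\in[k]}\inner{w_y}{x}$. They also allow nasty noise~\cite{BEK02}, in which the adversary reads the sample and replaces any $\eta$ fraction of it. For logconcave components with covariance at most $\sigma^2I$, their theorem gives error $\epsilon$ in polynomial time when $\eta\le 2^{-12}k^{-2}$ and the margin is at least a constant times $\sigma\log(k/\epsilon)$.

The covariance bound constrains all $d$ directions, although the target depends on at most $k$ of them. It also depends on the coordinates. An invertible linear map of the features preserves linear classifiers, logconcavity and the noise model, but it can destroy the bound. This suggests the following question.
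\begin{quote}
Can an efficient learner get error below the noise rate if the components are concentrated only along the target's weight vectors?
\end{quote}

We show that the samples contain enough information, but that efficient learners cannot extract it in the statistical query (SQ) model~\cite{Kea98}. Throughout, $\err_\D(h)=\Pr_{(x,y)\sim\D}(h(x)\ne y)$ is the error on the clean distribution.

\begin{definition}[SQ learning with corruption]\label{def:sq}
An $\eta$-corrupted oracle for $\D$ with tolerance $\vartheta$ fixes a distribution $P$ within total variation distance $\eta/2$ of $\D$. Given a function $f$ from examples to $[-1,1]$, it returns a number within $\vartheta$ of $\E_Pf$. The learner may be adaptive and randomized, may use unlimited computation, and may output any classifier.
\end{definition}

A nasty adversary of rate $\eta$ can turn $n$ samples of $\D$ into $n$ samples of $P$, except with probability $e^{-\eta n/6}$. So this oracle gives the adversary no power beyond nasty noise.

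\subsection{Main results}

The first three assumptions describe the logconcave setting of~\cite{AZ26}. As in that paper, the number of components need not equal $k$.

\begin{assumption}[Margin]\label{ass:margin}
There are $w_1^*,\dots,w_k^*$ with $\sum_y\|w_y^*\|_2^2\le1$ such that $\inner{w_y^*-w_{y'}^*}{x}\ge\gamma$ for all $(x,y)$ in the support of $\D$ and all $y'\ne y$.
\end{assumption}

\begin{assumption}[Logconcave mixture]\label{ass:mix}
The marginal of $x$ is a mixture of logconcave distributions $\D_j$, each of weight at least $\alpha:=0.6/k$.
\end{assumption}

\begin{assumption}[Deviation in all directions]\label{ass:cov}
Each $\D_j$ has covariance at most $\sigma^2I$.
\end{assumption}

\begin{assumption}[Deviation of the scores]\label{ass:score}
$\Var_{x\sim\D_j}\inner{w_y^*-w_{y'}^*}{x}\le\sigma_*^2$ for all $j,y,y'$.
\end{assumption}

Assumption~\ref{ass:cov} implies Assumption~\ref{ass:score} with $\sigma_*=\sqrt2\sigma$. Unlike $\gamma/\sigma$, the ratio $\gamma/\sigma_*$ does not depend on the coordinates. Our main theorem gives a lower bound on the error that involves $\gamma/\sigma$ and is unaffected by $\sigma_*$.

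\begin{theorem}[Main theorem, SQ lower bound]\label{thm:main}
There are universal constants $C,c>0$ such that the following holds. Let $0<\eta\le1/k$, $\gamma>0$ and $0<\sigma_*\le\sigma$, and put $\ell=\ln\frac{8}{k\eta}$. Let $m\ge1$ and $d$ be integers with
\[
\ell^{Cm}\le k,\qquad d\ge\Big(m\,e^{\ell^2}\big(1+\tfrac\gamma\sigma\big)\tfrac{\sigma}{\sigma_*}\Big)^{C}.
\]
Consider any learner on $\R^{d+1}$ that makes at most $e^{\sqrt d/4}$ queries of tolerance $d^{-m/16}$. There are a distribution $\D$ satisfying Assumptions~\ref{ass:margin}--\ref{ass:score} and an $\eta$-corrupted oracle for which, with probability more than $1/3$, its output $h$ has
\[
\err_\D(h)>c\,\eta\,e^{-12\gamma/\sigma}.
\]
The corruption only erases examples, replacing them by one fixed point.
\end{theorem}

One can take $m=\Omega(\log k)$ when $\eta=\Theta(1/k)$, and $m=\Omega(\log k/\log\log k)$ when $\eta\ge k^{-O(1)}$. At the noise rate of~\cite{AZ26} this gives the following.

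\begin{corollary}\label{cor:main}
Let $k$ be large, let $\eta=2^{-12}k^{-2}$, and let $d$ be large in terms of the other parameters. Each task below needs $e^{\Omega(\sqrt d)}$ queries or tolerance $d^{-\Omega(\log k/\log\log k)}$.
\begin{enumerate}
\item Reaching error $\epsilon\le k^{-3}$ under Assumptions~\ref{ass:margin}--\ref{ass:score} with $\gamma=\frac1{60}\sigma\ln(k/\epsilon)$, for any prescribed $\sigma_*>0$.
\item Reaching error $ce^{-12}\eta$ when Assumptions~\ref{ass:margin}--\ref{ass:cov} hold after an unknown invertible linear map of $x$, for any prescribed ratio $\gamma/\sigma$.
\end{enumerate}
\end{corollary}

The obstruction is computational. Once $\sigma_*$ is small, few samples suffice, and Assumption~\ref{ass:cov} is not needed.

\begin{theorem}[Statistical upper bound]\label{thm:stat}
Suppose that Assumptions~\ref{ass:margin}, \ref{ass:mix} and~\ref{ass:score} hold with $\gamma\ge C\sigma_*\,k\ln k\,\ln(k/\epsilon)$ for a large universal constant $C$. An inefficient learner, given
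\[
O\big(k^2((d+k)\log(dk)+\log(1/\delta))\big)
\]
samples with nasty noise of rate $\eta\le\frac1{15k}$, returns a multiclass linear classifier of error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Our last result covers algorithms outside the SQ model. In \emph{sparse learning with errors}, $\mathrm{SLWE}(d,m,\tau)$, the goal is to find an unknown $m$-element set $S\subseteq[d]$ from samples
\[
(a,\ z\bmod 1),\qquad z=\sum_{i\in S}a_i+\zeta,
\]
where $a$ is uniform on $[-\frac12,\frac12]^d$ and $\zeta$ is independent and uniform on $[-\tau,\tau]$.

\begin{theorem}[Reduction from sparse LWE]\label{thm:lwe}
Let $m\ge1$, $\lambda\ge24$ and $0<\tau\le1/8$. There is an integer $k=\lambda^{\Theta(m)}$ with the following property. Put $\eta=e^{-\lambda/2}/k$ and $\epsilon=e^{-\lambda(m+2)}/(100m)$. Suppose that a learner on $\R^{d+1}$ reaches error $\epsilon$ with probability $2/3$ under nasty noise of rate $\eta$ whenever Assumptions~\ref{ass:margin}, \ref{ass:mix} and~\ref{ass:score} hold with $\gamma/\sigma_*\ge1/(4\tau)$. If the learner and its hypothesis run in time $T$, then $\mathrm{SLWE}(d,m,\tau)$ can be solved with probability $1/2$ in time $T\cdot\poly(d)$.
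\end{theorem}

Taking $\lambda$ to be a large multiple of $m\log(2m)$ gives $\eta\le2^{-12}k^{-2}$. A learner with running time $\poly(d)$ times any function of $k,\epsilon,\gamma/\sigma_*$ would thus solve SLWE, for all fixed $m$ and $\tau$, with one fixed exponent of $d$. We know of no such algorithm.

\begin{remark}[Using all $k$ classes]
The instances of Theorem~\ref{thm:main} use two labels, so the bound applies to halfspaces too. To make every label occur, give each unused class $y$ a new coordinate $e_y$, a point mass of weight $0.6/k$ at $Me_y$, and the vector $w_y^*=\gamma e_y/M$, with $M$ large. Then halve the two original weight vectors. Lemma~\ref{lem:valid} leaves enough slack for all four assumptions to persist, and the error bound is multiplied by at least $0.4$.
\end{remark}

\begin{remark}[Heavy tails]
For the bounded-covariance mixtures that~\cite{AZ26} also treats, Assumption~\ref{ass:score} does not help even statistically. Hide a sign $s$ and draw a uniform label $y=\pm1$. Let $x=y(0,2s\gamma)$ with probability $p=\min\{\eta/20,\sigma^2/(8\gamma^2)\}$, and $x=y(2\gamma,0)$ otherwise. Each class has covariance at most $\sigma^2I$, and $w_{\pm}^*=\pm(1,s)/2$ has margin at least $\gamma$ with $\sigma_*=0$. Erasing the rare points hides $s$ and forces error $p/2$ with constant probability. This is why we study logconcave mixtures.
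\end{remark}

\subsection{Overview of techniques}

{\bfseries A hidden component with a long tail.}
An example consists of a public coordinate $x_0$ and a vector $x'$, and its label is the sign of $x_0+\inner{v}{x'}$ for a secret unit vector $v$. Each component is a thin layer parallel to the decision boundary. In each class, one component has an exponential tail that runs along its layer until $x_0$ changes sign. The adversary erases the far part of this tail. What remains is classified perfectly by $\sign(x_0)$, but classifying the erased part requires information about $v$.

{\bfseries Moment matching with logconcave pieces.}
We arrange that, given any unerased value of $x_0$, the first $m$ moments of $\inner{v}{x'}$ are Gaussian. We cannot choose these conditional distributions independently for different $x_0$. Each layer must be logconcave and must weigh at least $0.6/k$, so the adversary is far too weak to create or remove one. We start from a Gaussian sampled on a fine lattice and add a small, smooth correction built from derivatives of a B-spline. Lattice sums of these functions against polynomials equal their integrals, which makes the moment matching exact.

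{\bfseries Why samples suffice.}
If half of a logconcave variable's mass lies in a few short intervals, its variance is small, and hence so are its far tails. This certifies error $\epsilon\ll\eta$ from events of probability about $1/k$, which the adversary cannot hide.

\section{Related Work}

The combination of margin and mixture assumptions comes from~\cite{Tal20,She25,AZ26}. The proof in~\cite{AZ26} calls a clustering theorem~\cite{DKLP25} that requires separated means. None of our proofs relies on their theorem, and in the right coordinates our instances have that separation as well (Lemma~\ref{lem:valid}). Li~\cite{Li26} studies the limits of this line of work through degree barriers for moment certificates and through information-theoretic bounds. Our bound applies to every SQ learner, on instances that are statistically easy.

Hiding a moment-matching distribution in a random direction is the method of Diakonikolas, Kane and Stewart~\cite{DKS17}, building on~\cite{FGRVX17}. Matching moments conditionally on a visible coordinate appears in~\cite{DKoS19}, and labeled mixtures of this kind were used for test-time robustness in~\cite{BLPR19}. Lemma~\ref{lem:query} is the standard argument from this literature. The spline identity we use is classical~\cite{SF73}.

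The closest results concern unlabeled Gaussian mixtures with an unknown common covariance. When all weights are at least $1/\poly(k)$, separated mixtures can be clustered with a quasi-polynomial dependence on $d$~\cite{BS23,ABBKS24}. Diakonikolas, Kane, Karmalkar, Lee and Pittas~\cite{DKKLP25} prove a $d^{\Omega(\log k)}$ SQ bound for distinguishing such a mixture from a Gaussian. Their bound does not give ours, for two reasons. Labels can reveal a direction well correlated with the target, as $x_0$ does here, and the mixture must stay hidden given that direction. Also, Gaussian tails lead to errors of order $e^{-\Theta(\gamma^2/\sigma^2)}$, whereas matching~\cite{AZ26} requires hiding an exponential tail. Lemma~\ref{lem:mask}, our main new ingredient, addresses both points.

Cryptographic hardness for unlabeled mixtures is due to~\cite{BRST21,GVV22}, and~\cite{GVV22} relates sparse-secret problems similar to SLWE to standard LWE. In Theorem~\ref{thm:lwe}, outliers supply the light layers of a hard mixture, an idea suggested in~\cite{BS23}. Here their total mass must be much smaller than every clean weight.

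\section{Preliminaries}

\textbf{Notation.}
The two classes that occur in our instances are called $+1$ and $-1$. We write $\phi$ for the density of $N(0,m)$. For a probability measure $\nu$, the inequality $\D\ge\mu\nu$ means that $\D(A)\ge\mu\,\nu(A)$ for every event $A$. It implies $\err_\D(h)\ge\mu\,\err_\nu(h)$.

\textbf{Parameters.}
Fix the quantities in Theorem~\ref{thm:main} and note that $\ell\ge2$. Let $L$ be a large universal integer, determined in Appendix~\ref{app:mask}. We take $C\ge10L^2$, large in terms of $L$. Define
\[
U=m\ell,\qquad \rho=\frac1{\lceil e^{L^2m}\rceil},\qquad
\tau=\min\Big\{\rho,\frac{\sigma_*}\sigma\Big\},\qquad
\Gamma=Lm+1+\frac{12m\gamma}{\sigma}.
\]
The layers are indexed by the lattice $\T=\rho\Z\cap[-Lm,U+Lm]$ and one extra point $t_*=\rho/2$. Let $\T_*=\T\cup\{t_*\}$. The variable $\zeta$ is always uniform on $[-\tau,\tau]$.

\section{Construction}

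Each layer $t\in\T_*$ carries an unnormalized density $f_t(u)$. The layer with the long tail has
\begin{equation}\label{eq:tail}
f_{t_*}(u)=\frac{4\ell}{k}\,e^{(u-U)/m},\qquad u\le U.
\end{equation}
Its total mass is $4U/k$, and its mass on $u<0$ is $(4U/k)e^{-\ell}=U\eta/2$. The other layers are supported on $[0,U]$, where they mask it.

\begin{lemma}[Masking]\label{lem:mask}
There are positive $C^2$ functions $f_t$ on $[0,U]$, for $t\in\T$, such that:
\begin{enumerate}
\item $(\ln f_t)''\le-\frac1{2m}$ and $\int_0^Uf_t\ge4U/k$;
\item for every $u\in[0,U]$ and every polynomial $Q$ of degree at most $m$,
\[
\sum_{t\in\T_*}f_t(u)\,\E_\zeta\, Q(t-u+\zeta)=\int Q\phi.
\]
\end{enumerate}
\end{lemma}

Taking $Q=1$ gives $\sum_tf_t(u)=1$ on $[0,U]$. The layers therefore have total mass $Z=U(1+\eta/2)$.

\begin{definition}[Hard instance]\label{def:hard}
For a unit vector $v\in\R^d$, the distribution $\D_v$ is sampled as follows. Independently draw a uniform label $y=\pm1$, a pair $(t,u)$ with density $f_t(u)/Z$, the variable $\zeta$, and $g\sim N(0,m(I-vv^\top))$. Set
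\[
z=t-u+\zeta,\qquad x_0=y(u+\Gamma),\qquad x'=y(zv+g),
\]
and output $(x,y)$ with $x=\frac\sigma{3m}(x_0,x')$. The corrupted distribution $P_v$ replaces the example by $(0,+1)$ whenever $u<0$.
\end{definition}

The erased mass is $U\eta/(2Z)\le\eta/2$, as Definition~\ref{def:sq} requires. Let $P_0$ be obtained from $P_v$ by resampling $x'\sim N(0,mI)$ in every unerased example. It does not depend on $v$.

\section{Analysis}

We show that $\D_v$ satisfies the assumptions, that queries reveal nothing about $v$, and that a classifier chosen without $v$ has large error. The three lemmas are proved in Appendix~\ref{app:hard}.

\subsection{Validity of the Instances}

Take $w_\pm^*=\pm\frac12(1,v)$, and let the other weight vectors be zero. The components are indexed by $(y,t)$. On each of them the score is nearly constant, because
\begin{equation}\label{eq:score}
\inner{w_y^*}{x}=\frac{\sigma}{6m}(\Gamma+t+\zeta).
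\end{equation}

\begin{lemma}[Validity]\label{lem:valid}
$\D_v$ satisfies Assumptions~\ref{ass:margin}--\ref{ass:score}, with margin $2\gamma$ and weights at least $1.5/k$. After an invertible linear map depending on $v$, it satisfies Assumptions~\ref{ass:margin}--\ref{ass:cov} with $\sigma_*$ in place of $\sigma$. In those coordinates, the distances between component means are bounded below independently of $\sigma_*$.
\end{lemma}

\subsection{Query Analysis}

From now on, $v$ is uniform on the unit sphere.

\begin{lemma}[One query]\label{lem:query}
For every function $f$ with values in $[-1,1]$,
\[
\Pr_v\big(|\E_{P_v}f-\E_{P_0}f|>d^{-m/16}\big)\le4d^{m/4}e^{-\sqrt d/2}.
\]
\end{lemma}

\subsection{Classification Error}

\begin{lemma}[One classifier]\label{lem:error}
Let $c=e^{-L-2}/20$. For every classifier $h$,
\[
\Pr_v\big(\err_{\D_v}(h)>c\,\eta\,e^{-12\gamma/\sigma}\big)\ge0.38.
\]
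\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The oracle for $\D_v$ answers $\E_{P_0}f$ when this is within the tolerance of $\E_{P_v}f$, and answers $\E_{P_v}f$ otherwise. Fix the learner's random bits and run it with the answers $\E_{P_0}f$. Its queries and its output $h$ do not depend on $v$. By Lemma~\ref{lem:query}, the actual run is identical except for a set of $v$ of measure at most $4d^{m/4}e^{-\sqrt d/4}\le0.01$. By Lemma~\ref{lem:error}, the learner's error exceeds the stated bound for a set of $v$ of measure at least $0.37$. Averaging over the random bits gives one $v$ for which this happens with probability at least $0.37$. Lemma~\ref{lem:valid} shows that $\D_v$ is admissible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $\ell=\ln(2^{15}k)$, so we can take $m=\Omega(\log k/\log\log k)$. In part~1, the error bound is $c\eta(\epsilon/k)^{1/5}$. This is at least $\epsilon$ for large $k$, since $\epsilon^{4/5}\le k^{-12/5}$. For part~2, use the instances with $\gamma=\sigma$, choose $\sigma_*$ small enough, and apply the map in Lemma~\ref{lem:valid}.
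\end{proof}

Theorems~\ref{thm:stat} and~\ref{thm:lwe} are proved in Appendices~\ref{app:stat} and~\ref{app:lwe}.

\section{Conclusion and Limitations}

Concentration of the target's scores is enough to identify a classifier with error far below the noise rate. For efficient SQ learners, the error is instead limited by the largest deviation in any direction. The guarantee of~\cite{AZ26} therefore cannot be made independent of the coordinates within that model.

We do not prove a matching $d^{O(\log k)}$ algorithm for general logconcave mixtures, so the true exponent may be larger. Our instances have many components per class, and they leave open the case of one component per class. The reduction from sparse LWE applies at a smaller target error than the SQ bound. We have not optimized the factor $k\ln k$ in Theorem~\ref{thm:stat}.

\appendix

\section{Proof of the Masking Lemma}\label{app:mask}

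In this section, the constants in $O(\cdot)$ do not depend on $L$. We write $\equiv$ for equality of power series in $\xi$ modulo $\xi^{m+1}$. Put
\[
\Omega(\xi)=\E e^{\xi\zeta}=\frac{\sinh(\tau\xi)}{\tau\xi},\qquad E_m(s)=\sum_{b=0}^m\frac{s^b}{b!}.
\]
Part~2 of Lemma~\ref{lem:mask} is equivalent to
\begin{equation}\label{eq:goal}
\sum_{t\in\T_*}f_t(u)e^{\xi(t-u)}\equiv\frac{e^{m\xi^2/2}}{\Omega(\xi)}.
\end{equation}

\noindent\textbf{Part 1: a sampled Gaussian nearly works.}
The choice $f_t(u)=\rho\phi(t-u)$ for $t\in\T$ leaves the defect
\[
\Delta(u,\xi)=\frac{e^{m\xi^2/2}}{\Omega(\xi)}-\rho\sum_{t\in\T}\phi(t-u)e^{\xi(t-u)}-f_{t_*}(u)E_m\big(\xi(t_*-u)\big).
\]
We claim that, for large $L$,
\begin{equation}\label{eq:defect}
|\partial_u^j\Delta(u,\xi)|\le e^{-L^2m/4}\qquad(u\in[0,U],\ \xi\in\mathbb C,\ |\xi|=1,\ j\le2).
\end{equation}

Let $F(z)=\phi(z)e^{\xi z}$. Then $\int F=e^{m\xi^2/2}$ and $\int F'=\int F''=0$. For $j\le3$,
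\[
|F^{(j)}(z)|\le O(1)(1+|z|)^3e^{|z|-z^2/(2m)}\le e^{O(m)}e^{-z^2/(3m)}.
\]
The intervals $[t-u,t-u+\rho]$, for $t\in\T$, have disjoint interiors and cover $[-Lm,Lm]$. So for $j\le2$,
\[
\Big|\rho\sum_{t\in\T}F^{(j)}(t-u)-\int F^{(j)}\Big|
\le\rho\int|F^{(j+1)}|+\int_{|z|>Lm}|F^{(j)}|\le e^{O(m)-L^2m/3}.
\]
Next, $|1/\Omega(\xi)-1|\le\tau\le e^{-L^2m}$, so dividing by $\Omega$ changes $e^{m\xi^2/2}$ by at most $e^{m/2-L^2m}$.

For the last term of $\Delta$, we have $|t_*-u|\le U$ and $E_m(U)\le\ell^mE_m(m)\le(e\ell)^m$. The same bound holds for the derivatives of $E_m$, and $f_{t_*}$ and its derivatives are at most $4\ell/k$. Hence this term and its first two $u$-derivatives are at most
\[
16\ell(e\ell)^m/k\le e^{-L^2m},
\]
using $k\ge\ell^{10L^2m}$ and $\ell\ge2$. Adding the three estimates proves~\eqref{eq:defect}.

\medskip
\noindent\textbf{Part 2: removing the defect.}
Let $\beta$ be the B-spline of Lemma~\ref{lem:spline} and $B$ its moment generating function. The function $\Delta(u,\xi)/B(\xi)$ is analytic on $|\xi|\le1$ and has real Taylor coefficients $c_b(u)$. By Cauchy's estimate and~\eqref{eq:defect},
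\begin{equation}\label{eq:coef}
|c_b^{(j)}(u)|\le2^me^{-L^2m/4}\qquad(j\le2).
\end{equation}
For $t\in\T$ and $u\in[0,U]$, define
\[
f_t(u)=\rho\Big(\phi(t-u)+\sum_{b=0}^m(-1)^bc_b(u)\,\beta^{(b)}(t-u)\Big).
\]
Every $t\in\rho\Z$ with $|t-u|\le3m$ belongs to $\T$. Lemma~\ref{lem:spline} and integration by parts therefore give
\[
\rho\sum_{t\in\T}(-1)^b\beta^{(b)}(t-u)e^{\xi(t-u)}\equiv(-1)^b\int\beta^{(b)}(z)e^{\xi z}\,dz=\xi^bB(\xi).
\]
The correction thus contributes $B(\xi)\sum_{b\le m}c_b(u)\xi^b\equiv\Delta(u,\xi)$ to the left side of~\eqref{eq:goal}. This proves~\eqref{eq:goal}.

\medskip
\noindent\textbf{Part 3: logconcavity and mass.}
Write $f_t(u)=\rho\phi(t-u)(1+r_t(u))$. The function $r_t$ is $C^2$ and vanishes when $|t-u|>3m$. On $[-3m,3m]$, the function $1/\phi$ and its first two derivatives are at most $e^{O(m)}$ in absolute value. Combining this with~\eqref{eq:coef} and $|\beta^{(b)}|\le2^b$ gives, for $j\le2$ and large $L$,
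\[
|r_t^{(j)}|\le e^{O(m)-L^2m/4}\le\frac1{10m}.
\]
So $f_t>0$, and
\[
(\ln f_t)''\le-\frac1m+\frac{r_t''}{1+r_t}\le-\frac1{2m}.
\]
Finally, for each $t\in\T$ there is a unit interval in $[0,U]$ on which $|t-u|\le Lm+1$. Hence
\[
\int_0^Uf_t\ge0.9\,\rho\,\phi(Lm+1)\ge e^{-3L^2m}\ge\frac{4m\ell}k=\frac{4U}k,
\]
again because $k\ge\ell^{10L^2m}$. \qed

\section{Analysis of the Hard Instances}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The squared norms of $w_\pm^*$ sum to $1$. Since $t\ge-Lm$ and $\zeta\ge-1$, the score~\eqref{eq:score} is at least $2\gamma$. Every other class has score at most $0$. This gives the margin.

Given $(y,t)$, the variables $u,\zeta,g$ are independent and logconcave, and $x$ is an affine function of them. So each component is logconcave. Its weight is at least $(4U/k)/(2Z)\ge1.5/k$.

On a layer $t\in\T$ we have $\Var u\le2m$, by Lemmas~\ref{lem:mask} and~\ref{lem:lc}. On the layer $t_*$ we have $\Var u=m^2$. The covariance of $(u,z)$ thus has trace at most $4m^2+1$. The independent part $g$ has covariance at most $mI$ and lies in the orthogonal directions. After scaling by $\sigma/(3m)$, the covariance is at most $\sigma^2I$. By~\eqref{eq:score}, every score difference has standard deviation at most $\sigma\tau/(3m)\le\sigma_*$.

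Now apply the map $(x_0,x')\mapsto\big((x_0+\inner v{x'})/\sqrt2,\ \varepsilon x'\big)$ with $\varepsilon>0$. The weight vectors $\pm(1,0)/\sqrt2$ give the same scores as before. On each component, the first coordinate of the new $x$ has variance less than $\sigma_*^2/2$. So the covariance is at most $\sigma_*^2I$ for small $\varepsilon$. The mean of that coordinate is $y\sigma(\Gamma+t)/(3\sqrt2m)$. These values are distinct and do not depend on $\sigma_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
For $u\in[0,U]$, let $a_u$ be the density of $z$ given $u$. It is at most $1/(2\tau)$ and is supported on $|z|\le U+Lm+1$. Therefore
\[
\Xi:=\sup_{u,z}\frac{a_u(z)}{\phi(z)}\le\frac\sigma{\sigma_*}e^{O(L^2m\ell^2)}\le\frac12d^{m/8},
\]
where the last step uses the assumption on $d$.

The likelihood ratio $R_v=dP_v/dP_0$ equals $1$ at the erased point and $(a_u/\phi)(y\inner v{x'})$ elsewhere. Expand $a_u/\phi$ in the Hermite polynomials that are orthonormal for $\phi$, with coefficients $\hat a_{u,b}$. Lemma~\ref{lem:mask} gives $\hat a_{u,0}=1$ and $\hat a_{u,1}=\dots=\hat a_{u,m}=0$. Parseval's identity gives $\sum_b\hat a_{u,b}^2\le\Xi$. Under $P_0$ and given $(y,u)$, the variables $\inner v{x'}$ and $\inner{v'}{x'}$ are jointly Gaussian with correlation $\inner v{v'}$. So the conditional mean of $(R_v-1)(R_{v'}-1)$ is $\sum_{b>m}\hat a_{u,b}^2\inner v{v'}^b$, and
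\[
\big|\E_{P_0}(R_v-1)(R_{v'}-1)\big|\le\Xi\,|\inner v{v'}|^m.
\]

Let $V$ be the set of $v$ with $\E_{P_v}f-\E_{P_0}f>d^{-m/16}$, and let $p$ be its measure. For each $v$, the spherical cap bound gives $\Pr_{v'}(|\inner v{v'}|>d^{-1/4})\le2e^{-\sqrt d/2}$. By Cauchy--Schwarz and $|f|\le1$,
\[
p^2d^{-m/8}\le\E_{P_0}\Big(\int_V(R_v-1)\,dv\Big)^2\le\Xi\big(p^2d^{-m/4}+2pe^{-\sqrt d/2}\big).
\]
Since $\Xi\le\frac12d^{m/8}$, this gives $p\le2d^{m/4}e^{-\sqrt d/2}$. The same argument applies to $-f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Define $\nu_v$ as follows. Draw a uniform label $y$ and an independent uniform $x_0\in[-m,m]$. Put $t=t_*$ and $u=yx_0-\Gamma$, and generate $x'$ as in Definition~\ref{def:hard}.

Under $\nu_v$, the pair $(y,x_0)$ has density $1/(4m)$. By~\eqref{eq:tail}, the layer $t_*$ of $\D_v$ gives this pair density
\[
\frac{f_{t_*}(u)}{2Z}\ge\frac{U\eta}{4mZ}\,e^{-\Gamma/m-1}.
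\]
The conditional laws of $x'$ agree. Hence $\D_v\ge\mu\nu_v$ with $\mu=\frac\eta2e^{-L-2-12\gamma/\sigma}$.

Condition on $(y,x_0,\zeta)$ and average over $v$. Then $x'$ is rotation invariant, and $\|x'\|_2^2/m$ is distributed as $z^2/m+\chi^2_{d-1}$, where $|z|\le\Gamma+m+2$. Shifting a unimodal density by $s$ changes it in total variation by at most $s$ times its maximum. The $\chi^2_{d-1}$ density is logconcave, so its maximum is at most $1/\sqrt{2(d-1)}$ by Lemma~\ref{lem:lc}. The law of $x'$ is therefore within
\[
\frac{(\Gamma+m+2)^2}{m\sqrt{2(d-1)}}\le\frac1{20}
\]
of the law obtained with $z=0$. Under that law, $y$ is independent of $(x_0,x')$, and every classifier errs with probability at least $1/2$. Thus $\E_v\err_{\nu_v}(h)\ge0.45$.

Since the error is at most $1$, it exceeds $0.1$ with probability at least $0.35/0.9>0.38$. For each such $v$ we have $\err_{\D_v}(h)>\mu/10=c\eta e^{-12\gamma/\sigma}$.
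\end{proof}

\section{Sample Complexity}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
The support of each $\D_j$ is convex, hence connected. It is covered by the disjoint closed sets $\{x:\inner{w_y^*-w_{y'}^*}x\ge\gamma\text{ for all }y'\ne y\}$, $y\in[k]$. So each component has a single label.

Put $b=\sigma_*(1+\ln(16/\alpha))$. Call $I\subseteq\R$ \emph{short} if it is a union of at most $1/\alpha$ closed intervals of length $2b$ with centers in $[\gamma,\infty)$. The learner returns any $w_1,\dots,w_k$ for which there are short sets $I_{yy'}$ such that each event
\[
A_{yy'}=\{(x,\bar y):\bar y=y,\ \inner{w_y-w_{y'}}x\notin I_{yy'}\},\qquad y\ne y',
\]
contains at most an $\alpha/4$ fraction of the corrupted sample.

\medskip
\noindent\textbf{Part 1: uniform convergence.}
Linear functions order $n$ points, with ties, in at most $n^{O(d)}$ ways, as one sees by counting faces in an arrangement of $\binom n2$ hyperplanes. Given an order, short sets select at most $n^{O(1/\alpha)}$ subsets. So events of the above form induce at most $kn^{O(d+k)}$ subsets of $n$ points. By Lemma~\ref{lem:vc}, with probability $1-\delta$, all their frequencies in the clean sample are within $\alpha/16$ of their probabilities. Corruption changes each frequency by at most $\eta\le\alpha/8$.

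\medskip
\noindent\textbf{Part 2: a solution exists.}
Take $w=w^*$. Center the intervals of $I_{yy'}$ at the means of $\inner{w_y^*-w_{y'}^*}x$ on the components with label $y$. By Lemma~\ref{lem:lc}, $\D(A_{yy'})\le\alpha/16$. Its corrupted frequency is thus at most $\alpha/16+\alpha/16+\alpha/8=\alpha/4$.

\medskip
\noindent\textbf{Part 3: every solution is accurate.}
Any solution has $\D(A_{yy'})\le\alpha/4+\alpha/8+\alpha/16<\alpha/2$. Fix a component with label $y$ and a label $y'\ne y$. On this component, let $Y=\inner{w_y-w_{y'}}x$, and let $s$ be its standard deviation. Then $\Pr(Y\in I_{yy'})>1/2$.

If $s=0$, then $Y\ge\gamma-b>0$. Otherwise $Y$ has density at most $1/s$, while $I_{yy'}$ has length at most $2b/\alpha$. Hence $s\le4b/\alpha$. The median of $Y$ is at least $\gamma-b$, so its mean is at least $\gamma-b-s$. The margin assumption gives $\gamma\ge(4b/\alpha)(3+\ln(k/\epsilon))$, and Lemma~\ref{lem:lc} yields
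\[
\Pr(Y\le0)\le e^{2-(\gamma-b)/s}\le\epsilon/k.
\]
A union bound over $y'$ gives error at most $\epsilon$ on every component.
\end{proof}

\section{Reduction from Sparse LWE}\label{app:lwe}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Here $m,\tau,a,z,\zeta$ are as in the definition of SLWE, and time counts real arithmetic operations. Let $H=\frac{m+1}2+\tau$. Let $\Lambda$ have density $\frac\lambda2e^{-\lambda|s|}$, and let $W$ be an independent uniform variable on $[-\frac12,\frac12]$.

Given a sample $(a,z\bmod1)$, draw $\Lambda$ and let $u$ be the point of $\frac12-z+\Z$ nearest to $H+\frac12+\Lambda$. Draw a uniform sign $y$, and pass the example $(y(u,a),y)$ to the learner.

\medskip
\noindent\textbf{Part 1: the components.}
Each point $u$ of the coset is chosen with probability $p(u)$, where $p$ is the logconcave density of $H+\frac12+\Lambda+W$. Put $t=u+z\in\frac12+\Z$. Given $t$, the pair $(a,\zeta)$ has density proportional to $p(t-z)$ on a box. So the example is logconcave given $(y,t)$.

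The value $t$ has probability $G(t-H-\frac12)$, where $G$ is the density of $\Lambda+W+z$. This density is even and unimodal. Since $|W+z|\le H$, we have $G(H+s)=G(H)e^{-\lambda s}$ for $s\ge0$, and
\[
G(H)=\frac\lambda2\Big(\frac{1-e^{-\lambda}}\lambda\Big)^{m+1}\frac{1-e^{-2\lambda\tau}}{2\lambda\tau}\in[\lambda^{-3m},\lambda^{-m}].
\]
Set $k=\lceil2/G(H)\rceil\le4/G(H)$.

Let $\D$ be the law of the example conditioned on $t\in\{\frac12,\frac32,\dots,m+\frac32\}$. For these values, $t-H-\frac12\in[-H,H]$. Each component therefore has weight at least $G(H)/2\ge1/k$. Under the weight vectors $\pm(1,\mathbf 1_S)$, the correct class has score $t-\zeta\ge3/8$. Score differences have standard deviation at most $2\tau/\sqrt3$ on each component. After normalizing the weight vectors, $\D$ satisfies Assumptions~\ref{ass:margin}, \ref{ass:mix} and~\ref{ass:score} with $\gamma/\sigma_*\ge1/(4\tau)$.

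\medskip
\noindent\textbf{Part 2: the noise.}
All other values of $t$ have $|t-H-\frac12|\ge H+\frac34$. Their total probability is at most
\[
\frac{2G(H)e^{-3\lambda/4}}{1-e^{-\lambda}}\le\frac{G(H)e^{-\lambda/2}}{80}\le\frac\eta{20}.
\]
By Markov's inequality, the generated sample can be coupled with a sample from $\D$ under nasty noise of rate $\eta$ so that they agree with probability at least $19/20$. The learner therefore returns $h$ with $\err_\D(h)\le\epsilon$ with probability at least $2/3-1/20$. We may assume that $h$ takes values in $\{\pm1\}$.

\medskip
\noindent\textbf{Part 3: recovering $S$.}
From a fresh sample, form $(u,a)$, where $u$ is now the point of $\frac12-z+\Z$ in $[-\frac12,\frac12)$. Then $t=u+z$ has $|t|\le m+\frac32$, and $\sign t=\sign z$ almost surely. Let $\nu$ be the law of $((u,a),\sign z)$.

We compare $\D$ and $\nu$ through the densities of $(a,\zeta,t)$ when $t>0$, and use the symmetry of both under negation when $t<0$. This gives $\D\ge\mu\nu$ with
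\[
\mu=\tfrac12\min_{|u|\le1/2}p(u)\ge\tfrac\lambda4e^{-\lambda(H+3/2)}\ge e^{-\lambda(m+2)}.
\]
So $\err_\nu(h)\le1/(100m)$, and $\E[h(u,a)a_i]$ is within $1/(100m)$ of $\E[\sign(z)a_i]$. For $i\notin S$, the latter is zero. For $i\in S$, symmetry and $\E|z|\ge\E|a_i|=1/4$ give
\[
\E[\sign(z)a_i]=\frac{\E[\sign(z)(z-\zeta)]}m\ge\frac{1/4-\tau}m\ge\frac1{8m}.
\]
By Hoeffding's inequality, $O(m^2\log(2d))$ fresh samples estimate all $d$ correlations to within $1/(100m)$ with probability $0.99$. This identifies $S$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[B-splines]\label{lem:spline}
Let $\beta$ be the density of a sum of $m+4$ independent uniform variables on $[-\frac12,\frac12]$, and let $B(\xi)=\int\beta(z)e^{\xi z}dz$.
\begin{enumerate}
\item $\beta$ is $C^{m+2}$ and supported in $[-3m,3m]$, and $|\beta^{(b)}|\le2^b$ for $b\le m+2$.
\item $|B(\xi)|\ge2^{-m}$ for complex $|\xi|\le1$.
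\item If $1/\rho$ is a positive integer, $b\le m$, and $Q$ is a polynomial of degree at most $m$, then for every $u$,
\[
\rho\sum_{t\in\rho\Z}\beta^{(b)}(t-u)Q(t-u)=\int\beta^{(b)}Q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating a convolution with the uniform density takes a central difference. So $\beta^{(b)}$ is the $b$-th central difference of the density of a sum of $m+4-b$ uniform variables. That density is continuous and at most $1$, which gives part~1.

For part~2, $B(\xi)=(\sinh(\xi/2)/(\xi/2))^{m+4}$. The base is within $0.05$ of $1$, and $0.95^{m+4}\ge2^{-m}$.

For part~3, the Fourier transform of $\beta$ vanishes to order $m+4$ at every nonzero multiple of $2\pi$. The Fourier transform of $\beta^{(b)}Q$ therefore vanishes at these points too. Poisson summation applies because $\beta^{(b)}Q$ is $C^2$ with compact support, and only the zero frequency remains.
\end{proof}

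\begin{lemma}[Logconcave distributions \cite{LV07,BL76}]\label{lem:lc}
Products, affine images and convolutions of logconcave distributions are logconcave. A real logconcave variable $Y$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr(|Y-\E Y|\ge rs)\le e^{1-r}$ for all $r\ge0$. A density $f$ on an interval with $(\ln f)''\le-1/V$ has variance at most $V$.
\end{lemma}

\begin{lemma}[Uniform convergence \cite{VC71}]\label{lem:vc}
Suppose that a family of events induces at most $N$ subsets of any $2n$ points. With probability at least $1-\delta$, where $\delta\le1/2$, the frequencies of all its events in $n$ independent samples are within $O\big(\sqrt{\ln(N/\delta)/n}\big)$ of their probabilities.
\end{lemma}

\end{document}
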